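# Efficient Estimation of Stationary Hidden Markov Models up to Their Entropy Production

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a hidden Markov model from passive samples is at least as hard as learning parity with noise, and efficient algorithms usually exclude the hard instances through rank and conditioning assumptions. We make no such assumption, and determine the accuracy attainable in polynomial time in terms of the entropy production $\sigma$ of the hidden chain. Given $n$ windows of length $2L$ from any stationary model, our estimator recovers the law of $L$ consecutive outputs with total variation error $\sigma+n^{-1/2}$, up to a factor polynomial in the model size, $L$ and $\log n$. The exponent of $n$ is statistically optimal. The exponent of $\sigma$ is optimal for efficient statistical query algorithms, and for all efficient algorithms if noisy parity is hard. The estimator can be quadratically more accurate than the best reversible model.

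## 1 Introduction

Hidden Markov models (HMMs) are a standard description of sequences driven by an unobserved state. A stationary HMM with $S$ states and $m$ output symbols gives a word the probability

$$p(y_1\cdots y_L)=\sum_{x_1,\dots,x_L}\pi(x_1)O(x_1,y_1)\prod_{i=2}^L P(x_{i-1},x_i)O(x_i,y_i),$$

where $P$ is the transition matrix, $\pi$ is a stationary law and $O$ holds the emission probabilities. With unlimited computation, a search over a grid of parameters estimates $p$ at the rate $n^{-1/2}$, up to a factor polynomial in $S,m,L,\log n$. No polynomial-time method can do so if parity with noise is hard [13, 16].

Most positive results restore tractability by asking that short stretches of output separate the hidden states. We look instead at a property of the hidden chain alone, its *entropy production* [19]:

$$\sigma=\sum_{x,x'}\pi(x)P(x,x')\log\frac{\pi(x)P(x,x')}{\pi(x')P(x',x)}. \tag{1}$$

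It vanishes exactly for reversible chains. It places no restriction on the emissions, the rank, the mixing time or the probability of the rarest state.

Sharan et al. [20] asked which properties make an HMM learnable when it has more states than symbols, and what the fundamental limits are. Their positive result assumes random emissions, and they identify states with identical emissions as a major obstacle. We take up the distribution-learning form of their question with worst-case emissions: how small an error can be guaranteed in polynomial time, as a function of $n$ and $\sigma$? The choice of $\sigma$ as the parameter is ours.

We show that the answer is $\sigma+n^{-1/2}$, up to polynomial factors. For the upper bound we give a filter that tracks the forward and backward likelihood vectors with error of order $\sqrt{\sigma}+n^{-1/4}$, without any conditioning assumption. We then combine the two directions so that their first-order errors cancel. For the lower bound we embed noisy parity in a chain that is reversible except at two locations, and show that an error of order $S\sigma$ is computationally unavoidable.

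Reversible HMMs are used to model molecules at equilibrium [15], and a small positive $\sigma$ describes a weakly driven system. In that regime the exponent of $\sigma$ matters. Consider a fully observed walk on a triangle that steps clockwise with probability $(1+\delta)/2$. It has $\sigma\approx2\delta^2$, yet its two-step law is at distance at least $\delta/2$ from that of every reversible HMM. An error of order $\sqrt\sigma$ is thus compatible with missing the drive entirely. An error of order $\sigma$ resolves it as $\delta\to0$.

## 2 Background and Previous Work

Spectral algorithms learn HMMs whose transition and emission matrices are well conditioned [10, 16]. Models with more states than symbols have been treated under sparsity and random emissions [20], and under smoothing [3]. Without assumptions, one can estimate all $m^L$ word probabilities directly. This approach gives efficient prediction with risk $O(\log S\log m/\log n)$ [9, 21], whereas the statistically optimal predictor of Han, Jiang and Wu [9] takes time $n^{O(S^2+Sm)}$. We know of no published polynomial-time bound of the form proved here.

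Stronger access to the model also removes the need for conditioning. Kakade et al. [11] and Liu and Moitra [14] learn from conditional queries. Golowich, Liu and Shetty [8] learn models of low logit rank from logit queries. From [8] we take the ideas of controlling coefficients by a convex program along a whole word and of bounding the growth of a basis by a determinant. Our learner cannot condition on a word, so it must construct its basis from passive data.

Our substitute for conditioning comes from mixtures with paired observations [17]. Ritchie, Vandermeulen and Scott [18] integrate the law of a pair against a tensor square. This gives a sum of squares, which forces the mixture components toward a subspace without any separation. Lemma 2 is a quantitative version of that argument for pairs whose two members have slightly different laws. Diakonikolas and Kane [6] use related positivity to compress moment tensors recursively. For reversible chains, the positivity itself is classical and is known as reflection positivity [7].

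Several other ingredients are standard. Our filter propagates ellipsoids as in set-membership estimation [2], and evaluates sums by a branching process as in [1]. The final cancellation has the form of a doubly robust estimator [12]. The lower bound adapts the parity automata of [13, 16] and the orthogonality argument of [4].

## 3 Notation

We write $[m]=\{1,\dots,m\}$. A word $y$ has length $|y|$, and $y^{(i)}$ is its suffix of length $i$. Concatenation is written $wz$. Coefficient vectors carry the norms $\|\cdot\|_1$ and $\|\cdot\|_2$. Unadorned norms and inner products, including operator norms, refer to $L^2(\pi)$. Total variation distance, written $\mathrm{TV}$, is half the $\ell_1$ distance.

## 4 Problem Statement

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be a stationary HMM with at most $S$ states and outputs in $[m]$. We discard states with $\pi(x)=0$ and assume $m,L\ge2$. Let $p_t$ be the law of $t$ consecutive outputs. The learner knows $S,m,L$ and receives $n$ independent samples from $p_{2L}$. It must return a distribution $\hat p$ on $[m]^L$ that can be evaluated and sampled in polynomial time. Its error is $\mathrm{TV}(\hat p,p_L)$.

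We first work with *statistical queries of tolerance $\tau$*. Such a query specifies a function $[m]^{2L}\to[-1,1]$ and receives its mean to within $\tau$, as a rational number with $O(\log(1/\tau))$ bits.

Let $P^*(x,x')=\pi(x')P(x',x)/\pi(x)$ be the reversed chain, which is also the adjoint of $P$. Put $O_a=\operatorname{diag}(O(\cdot,a))$ and

$$A_a^+=PO_a,\qquad A_a^-=P^*O_a,\qquad A^\pm_{y_1\cdots y_t}=A^\pm_{y_1}\cdots A^\pm_{y_t}.$$

A *test* of length $t$ is a function $f:[m]^t\to[-1,1]$. Its future and past vectors are

$$[f]^\pm=\sum_y f(y)A_y^\pm\mathbf 1,\qquad\text{that is,}\qquad [f]^\pm(x)=\mathbb E[f(Y_{\pm1},\dots,Y_{\pm t})\mid X_0=x].$$

The product test $(h\otimes f)(zy)=h(z)f(y)$ satisfies $[h\otimes f]^\pm=\sum_zh(z)A_z^\pm[f]^\pm$. We write $a\otimes f$ when $h$ is the indicator of the letter $a$.

These vectors are unobservable. However, past and future are independent given $X_0$, so for tests of length $t<L$ the number

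$$\langle[f]^-,[g]^+\rangle=\mathbb E\big[f(Y_{-1},\dots,Y_{-t})\,g(Y_1,\dots,Y_t)\big] \tag{2}$$

can be queried. Inserting indicators of one or two middle letters gives queries for $\langle[f]^-,O_a[g]^+\rangle$ and $\langle[f]^-,O_aPO_{a'}[g]^+\rangle$.

## 5 A Two-Sided Filtering Estimator

The estimator first finds short lists of tests whose vectors approximately span the likelihood vectors $A_y^\pm\mathbf 1$. It then expresses $p(y)$ through inner products between members of these lists.

Fix $\tau\in\{1/4,1/16,\dots\}$ and set

$$k=2S\log_2(2/\tau),\qquad \kappa=25kmL,\qquad \lambda=\kappa^2\sqrt\tau,$$

$$\mu=\kappa^{11}\lambda,\qquad R=\kappa^6,\qquad\theta=R\lambda/\mu=\kappa^{-5}.$$

If $\lambda>1$ we return the uniform distribution. Assume from now on that $\lambda\le1$.

**Lists and quadratic forms.** For $0\le t<L$ we keep a list $F_t$ of tests of length $t$, initially containing only the constant test $1$. Let $B_t^\pm c=\sum_{f\in F_t}c_f[f]^\pm$. For any tuple of tests of one length, let $\hat G$ be the matrix of answers to the queries (2), and define

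$$Q(c)=\|c\|_2^2+\lambda^{-2}c^\top\hat Gc .$$

We use this form in three ways.

- For the tuple $(F_t,a\otimes F_{t-1})$, write $Q(c',-c)=\|T_{t,a}(c',c)\|_2^2$, with $T_{t,a}$ a Cholesky factor. This is the cost of passing from $c$ to $c'$ on reading $a$.
- For the tuple $F_t$, define the *coarse norm* by $\nu_t(c)^2=\min_d\{\|d\|_2^2+(\lambda/\mu)^2Q(c-d)\}$. Let $\Pi_tc$ be the minimizer. Write $\nu_t(c)=\|N_tc\|_2$, with $N_t$ a Cholesky factor.
- For the tuple $(g,F_t)$, call the test $g$ *new* if $\min_dQ(1,-d)\ge3$.

**Tracking.** Fix an *origin* $f\in F_\ell$. We approximate $A_y^\pm[f]^\pm$ by reading $y=a_j\cdots a_1$ from right to left, where $\ell+j<L$. Some words are declared *live* and receive a budget $q(y)>0$. These notions depend on the origin. The empty word is live, with budget $1$ and estimate $\bar c(\emptyset)=e_f$, the coordinate vector of $f$.

Suppose $y^{(j-1)}$ is live. A *path* is a sequence $c_0=e_f,c_1,\dots,c_j$ with $c_i\in\mathbb R^{F_{\ell+i}}$. Its cost is

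$$J_y(c)=\sum_{i=1}^j\frac{\|T_{\ell+i,a_i}(c_i,c_{i-1})\|_2^2}{q(y^{(i-1)})^2}.$$

A path is *admissible* if $J_y(c)\le R^2$. The word $y$ is live if it has an admissible path, and is an *exit* otherwise. A word with a non-live proper suffix is neither.

For live $y$, the endpoints $c_j$ of admissible paths form an ellipsoid $\mathcal E(y)$. Its center $\bar c(y)$ is the endpoint of the cheapest path. Let $q(y)$ be the least integer power of two that is at least each of

$$\theta q(y^{(j-1)}),\qquad 2\nu_{\ell+j}(\bar c(y)),\qquad 2\max_{c\in\mathcal E(y)}\nu_{\ell+j}(c-\bar c(y)).$$

Since $\mathcal E(y)$ is symmetric about its center,

$$\max_{\mathcal E(y)}\nu_{\ell+j}\ \le\ q(y)\ \le\ 4\max\Big\{\theta q(y^{(j-1)}),\ \max_{\mathcal E(y)}\nu_{\ell+j}\Big\}. \tag{3}$$

**Restarting.** For live $y$ put $C_f(y)=\bar c(y)$. Otherwise write $y=wz$, where $z$ is the longest live suffix, and put

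$$C_f(y)=\sum_{g\in F_{\ell+|z|}}\big(\Pi_{\ell+|z|}\bar c(z)\big)_g\,C_g(w). \tag{4}$$

We will show that single letters are live whenever this recursion is used, so it terminates. We write $C$ for $C_f$ when $f$ is the constant test in $F_0$.

**Growing the lists.** For an exit $y$ with cheapest path $\bar c_0,\dots,\bar c_j$, define

$$\xi_i(y)=\frac{T_{\ell+i,a_i}(\bar c_i,\bar c_{i-1})}{q(y^{(i-1)})\sqrt{J_y(\bar c)}},\qquad\text{so that }\|\xi_i(y)\|_2\le1 .$$

For $2\le i\le j$, a letter $a$ and a coordinate $r$, define on live words $z$ of length $i-1$

$$h_{j,i,a,r}(z)=\frac1{q(z)}\sum_{\substack{y\text{ an exit},\ |y|=j\\ y^{(i)}=az}}q(y^{(j-1)})\,\xi_i(y)_r, \tag{5}$$

and let $h_{j,i,a,r}$ vanish on other words. Section 7 constructs a test $\tilde h_{j,i,a,r}$ approximating $h_{j,i,a,r}/(m\kappa^2)$.

A *pass* begins by obtaining all the matrices $T_{t,a},N_t,\Pi_t$. For $t=1,\dots,L-1$ it then checks the following candidates, in order.

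1. *Step tests:* $a\otimes f$, for $a\in[m]$ and $f\in F_{t-1}$.
2. *Exit tests:* $\tilde h_{t-\ell,i,a,r}\otimes f$, for every origin $f\in F_\ell$ with $\ell<t$ and all $i,a,r$.
3. *Sign tests:* $s_r\otimes f$, for the same origins and every coordinate $r$, where $s_r(y)=\operatorname{sign}(N_tC_f(y))_r$ on $[m]^{t-\ell}$.

As soon as a candidate is new, we add it to the list of its length and begin another pass. We stop when a pass finds nothing new.

**The estimate.** For $y=y_1\cdots y_t$ with $2\le t\le L$, put

$$\hat u_i^-=B^-_{i-1}C(y_{i-1}\cdots y_1),\qquad \hat u_i^+=B^+_{t-i}C(y_{i+1}\cdots y_t),$$

$$\Phi(y)=\sum_{i=1}^{t-1}\langle\hat u_i^-,O_{y_i}PO_{y_{i+1}}\hat u_{i+1}^+\rangle-\sum_{i=2}^{t-1}\langle\hat u_i^-,O_{y_i}\hat u_i^+\rangle. \tag{6}$$

By bilinearity, $\Phi(y)$ is a known combination of inner products between list members. We query these once, and let $\tilde p(y)$ be the resulting value. For single letters we query $\tilde p(a)$ directly. Finally, $\hat p$ generates a word from left to right, following $y$ by $a$ with probability proportional to $\max\{\tilde p(ya),0\}$. It chooses uniformly if all these numbers vanish.

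## 6 Theoretical Results

We state the guarantees here and prove them in Appendices A to C. The first concerns the likelihood vectors, and its error is linear in $\lambda$.

**Theorem 1.** *Suppose $\sigma\le\tau$ and $\lambda\le1$. No list grows beyond $k$ tests, and there are at most $kL$ passes. After the last pass, for every $t<L$ and both signs,*

$$\sum_{y\in[m]^t}\|A_y^\pm\mathbf 1-B_t^\pm C(y)\|\le\kappa^{10}\lambda,\qquad \sum_{y\in[m]^t}\|C(y)\|_1\le\kappa^9 .$$

*Proof Sketch.* The forms $Q$ measure the lengths of hidden vectors down to the scale $\lambda$. Errors along an admissible path are propagated by the true operators, whose norms have a bounded sum. Least squares duality shows that exits carry little total budget unless some exit test is new. A restart has coefficients bounded by the budget, so the recursion (4) contracts. The sign tests keep the budgets summable at the next length. ∎

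The next result shows that (6) squares this error.

**Theorem 2.** *If $\sigma\le\tau$, then $\mathrm{TV}(\hat p,p_L)\le\kappa^{26}\tau$. The algorithm makes $\mathrm{poly}(\kappa)$ queries. Its running time, and the time to evaluate each query function, are $\mathrm{poly}(\kappa,1/\tau)$.*

*Proof Sketch.* With exact vectors, every term of (6) equals $p(y)$. Each term that is linear in an error occurs once with each sign. Only products of a past error and a future error remain. ∎

Query functions are evaluated by randomized programs, as described in Section 7. Answering the queries from samples gives an oracle inequality, which requires neither knowledge of $\sigma$ nor a correctly specified model.

**Corollary 1.** *There is an absolute constant $c$, and an estimator running in time $\mathrm{poly}(S,m,L,n)$, with the following property. Given $n\ge2$ samples from any law $p^\circ$ on $[m]^{2L}$, with probability at least $1-\beta$,*

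$$\mathrm{TV}(\hat p,p_L^\circ)\le(SmL\log_2 n)^c\left(\inf_M\big\{\sigma(M)+\mathrm{TV}(p^\circ,p^M_{2L})\big\}+\sqrt{\frac{\log(2/\beta)}n}\right).$$

*Here $p_L^\circ$ is the law of the first $L$ letters, and $M$ ranges over stationary HMMs with at most $S$ states.*

For the converse we use the usual decisional assumption on learning parity with noise (LPN). Let $s\in\{0,1\}^d$ be uniform. An LPN example is a pair $(u,v)\in\{\pm1\}^d\times\{\pm1\}$ with $u$ uniform and $\mathbb E[v\mid u]=\frac12\prod_eu_e^{s_e}$. The assumption is that no $\mathrm{poly}(d)$-time algorithm distinguishes independent LPN examples from uniform examples with advantage $1/4$.

**Theorem 3.** *Let $S=4(d+1)$, $m=6$ and $L=S^2$. Let $\sigma_0\le1/(4S)$ be a positive, efficiently computable rational with $1/\sigma_0\le\mathrm{poly}(d)$. Call an algorithm successful if, on every stationary HMM of this size with $\sigma\le\sigma_0$, it has error at most $S\sigma_0/50$ with probability at least $2/3$.*

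*(a) Under the LPN assumption, no successful algorithm runs in time $\mathrm{poly}(d)$.*

*(b) Unconditionally, a successful statistical query algorithm with tolerance $2^{-d/4}$ makes at least $2^{d/4}/6$ queries.*

*Proof Sketch.* A reversible walk on a line carries a hidden bit through a secret parity. One end prepares the bit with bias $\delta$, and the other measures it with bias $\delta$ and erases it. The entropy production is of order $\delta^2/S$. The only visible trace of the secret is one parity example of bias $\delta^2$ for each crossing of the line. ∎

Taking $\sigma_0$ to be a sufficiently small inverse power of $S$ shows that, under LPN, no efficient estimator has error $\mathrm{poly}(S,m,L,\log n)(\sigma^{1+\gamma}+n^{-\gamma})$ for any $\gamma>0$. The term $n^{-1/2}$ is already necessary for a biased coin. Both exponents in Corollary 1 are therefore optimal. The corollary is informative only when $\sigma$ is below an inverse polynomial. Some such restriction is necessary, since Theorem 3 makes constant error hard at $\sigma_0=1/(4S)$.

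## 7 Computation

We represent a test $f$ by a randomized program whose output on $y$ lies in $[-1,1]$ and has mean $f(y)$. Products of tests are evaluated by independent runs.

**Tracking and restarting.** Minimizing $J_y$ is a rational least squares problem. The comparisons that define $q(y)$ are checks of positive semidefiniteness. The ratio $q(y)/q(y^{(|y|-1)})$ is a power of two, and by (3) and (8) below it lies in $[\theta,8R]$. Bit lengths are therefore polynomial. The recursion (4) involves at most $kL$ pairs of an origin and a prefix of $y$, and is solved by dynamic programming. Sign tests are computed exactly from a rational $LDL^\top$ factorization.

**Exit tests.** The sum (5) has exponentially many terms, so we estimate it by a branching process. On a non-live input the program returns zero. On a live input $z$ it starts with one particle at $z$.

- A particle at $z'$ with $|z'|<j-1$ places $q(bz')/q(z')$ particles at each live word $bz'$, where $b\in[m]$. A ratio below one is used as the probability of placing one particle.
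- A particle at $z'$ with $|z'|=j-1$ contributes the sum of $\xi_i(bz')_r$ over the exits $bz'$ that end in $az$.

Each $\xi_i(y)_r$ is rounded toward zero with error at most $\lambda/4$. We average the total contribution over $n_0=\lceil16\kappa^2/\lambda^2\rceil$ independent runs, divide by $m\kappa^2$ and clip to $[-1,1]$. If more than $4n_0\kappa^2/\lambda$ particles are created, we stop and return zero. The mean output of this program is $\tilde h_{j,i,a,r}$.

**Total cost.** A candidate uses the numerical matrices of its own pass, and calls one earlier program once, on a shorter word. Evaluation costs thus add over at most $L$ nested calls. Each pass has $\mathrm{poly}(\kappa)$ candidates, each checked with at most $(k+1)^2$ queries.

We also run the algorithm when $\sigma\le\tau$ may fail. For that purpose we impose the polynomial bounds above as clocks. A subroutine that exceeds its clock or meets an undefined step returns zero, and a training run that does so returns the uniform law. The output is then always an efficient distribution.

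## 8 Conclusion

For stationary HMMs with arbitrary emissions, we have identified the error attainable in polynomial time as $\sigma+n^{-1/2}$, up to polynomial factors. The first term is purely computational and the second is statistical. The estimator is improper, uses windows twice as long as those it models, and has a large polynomial factor that we have not optimized. We do not know whether the same rate is attainable from windows of length $L$.

## Appendix A: Proof of Theorem 1

Throughout this appendix $\sigma\le\tau$ and $\lambda\le1$. An omitted sign means $+$.

### A.1 Intermediate Results

For $\rho>0$ define the Hilbert norm

$$\|u\|_{t,\rho}^2=\min_d\big\{\|d\|_2^2+\rho^{-2}\|u-B_td\|^2\big\}=\langle u,(B_tB_t^*+\rho^2I)^{-1}u\rangle .$$

The minimizer is linear in $u$. For $\rho=\lambda$ we denote it by $\Gamma_tu$. Directly from the definition,

$$\|B_tc\|_{t,\rho}\le\|c\|_2,\qquad \|u\|_{t,\rho}\le\|u\|/\rho,\qquad \|u\|_{t,\mu}\le\|u\|_{t,\lambda}.$$

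**Lemma 1.** *(a) We have $\|A_a^\pm\|\le1$, and $\sum_{w\in[m]^j}\|A_w^\pm\|\le S$ for all $j\ge0$. (b) Every test $f$ of length $t<L$ satisfies $\|[f]^+-[f]^-\|\le2L\sqrt\sigma$.*

*Proof.* (a) The operators $P,P^*,O_a$ are contractions. In the orthonormal basis $\mathbf 1_x/\sqrt{\pi(x)}$, the matrix of $A_w$ has the nonnegative entries $\sqrt{\pi(x)/\pi(x')}A_w(x,x')$. Its norm is at most their sum. Since $\sum_wA_w=P^j$,

$$\sum_w\|A_w\|\le\sum_{x,x'}\sqrt{P^j(x,x')P^{*j}(x',x)}\le\frac12\sum_{x,x'}\big(P^j(x,x')+P^{*j}(x',x)\big)\le S .$$

The other sign is symmetric.

(b) Let $H$ be the $\ell_2$ distance between the square roots of two probability vectors. Consider hidden paths that start from $\pi$, take $i$ steps by $P$, and then take $t-i$ steps by $P^*$. The laws for consecutive $i$ differ in one step, whose starting state has law $\pi$. Their squared distance is therefore

$$\sum_{x,x'}\Big(\sqrt{\pi(x)P(x,x')}-\sqrt{\pi(x')P(x',x)}\Big)^2\le\sigma, \tag{7}$$

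because $H^2$ is at most the Kullback–Leibler divergence. Let $H_x$ be the distance between the forward and backward path laws from $x$. The triangle inequality gives $\sum_x\pi(x)H_x^2\le t^2\sigma$. Finally, $|[f]^+(x)-[f]^-(x)|\le2H_x$. ∎

This is the only use of (1). All our upper bounds therefore hold with $\sigma$ replaced by the left side of (7), which is finite even when some transitions are one-way.

**Lemma 2.** *For a tuple $(g_i)$ of at most $2k$ tests of one length below $L$, put $u^\pm=\sum_ic_i[g_i]^\pm$. For either sign,*

$$\tfrac34\big(\|c\|_2^2+\lambda^{-2}\|u^\pm\|^2\big)\le Q(c)\le\tfrac54\big(\|c\|_2^2+\lambda^{-2}\|u^\pm\|^2\big).$$

*Proof.* The tolerance gives $|c^\top\hat Gc-\langle u^-,u^+\rangle|\le2k\tau\|c\|_2^2$. Lemma 1(b) gives $\|u^+-u^-\|^2\le8kL^2\tau\|c\|_2^2$. Moreover,

$$\big|\langle u^-,u^+\rangle-\|u^\pm\|^2\big|\le\|u^\pm\|\,\|u^+-u^-\|\le\tfrac14\|u^\pm\|^2+\|u^+-u^-\|^2 .$$

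The claim follows because $(8kL^2+2k)\tau\le\lambda^2/4$. ∎

**Lemma 3.** *Suppose $|F_t|\le k$.*

*(a) $\|\Pi_tc\|_2\le\nu_t(c)\le\|c\|_2$, and $\|B_t^\pm(c-\Pi_tc)\|\le2\mu\nu_t(c)$.*

*(b) $\frac12\|B_tc\|_{t,\mu}\le\nu_t(c)\le2\|B_tc\|_{t,\mu}+2(\lambda/\mu)\|c\|_2$.*

*(c) If $g$ is new then $\|[g]\|_{t,\lambda}\ge1$. If it is not new then $\|[g]\|_{t,\lambda}\le2$.*

*Proof.* Choosing $d=c$ gives $\nu_t(c)\le\|c\|_2$. The rest of (a), and the lower bound in (b), follow from Lemma 2 in the form

$$\nu_t(c)^2\ge\|\Pi_tc\|_2^2+\tfrac34\mu^{-2}\|B_t^\pm(c-\Pi_tc)\|^2 .$$

For the upper bound in (b), take the $d$ that attains $\|B_tc\|_{t,\mu}$. Lemma 2 and $\|c-d\|_2^2\le2\|c\|_2^2+2\|d\|_2^2$ give

$$\nu_t(c)^2\le4\|B_tc\|_{t,\mu}^2+4(\lambda/\mu)^2\|c\|_2^2.$$

For (c), Lemma 2 places $\min_dQ(1,-d)$ between $\frac34$ and $\frac54$ times $1+\|[g]\|^2_{t,\lambda}$. ∎

**Lemma 4.** *Fix an origin and a length $j$. Suppose that for every live $z$ with $|z|<j$, the live words of length below $j$ that end in $z$ have total budget at most $\kappa^2q(z)$. Then $|\tilde h_{j,i,a,r}-h_{j,i,a,r}/(m\kappa^2)|\le\lambda$ everywhere.*

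*Proof.* In a run started at $z$, the expected number of particles at a live extension $z'$ is $q(z')/q(z)$. Hence the unrounded total contribution has mean $h_{j,i,a,r}(z)$, and the expected number of particles is at most $\kappa^2$. By hypothesis, the mean contribution of the descendants of any single particle is at most $m\kappa^2$ in absolute value. In particular, the target $h_{j,i,a,r}(z)/(m\kappa^2)$ lies in $[-1,1]$.

Reveal the process one generation at a time. Offspring counts are independent, and each has variance at most its mean. Summing the variances of the martingale increments bounds the variance of the total contribution by $\kappa^2(m\kappa^2)^2$.

The normalized average of $n_0$ runs thus has mean absolute deviation at most $\lambda/4$. Rounding changes its mean by at most $\lambda/4$, and clipping cannot increase its distance to the target. By Markov's inequality, early stopping has probability at most $\lambda/4$, and it causes an error of at most one. ∎

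### A.2 Termination

Adding a test $g$ multiplies $\det(I+\lambda^{-2}B_tB_t^*)$ by $1+\|[g]\|_{t,\lambda}^2$. By Lemma 3(c) this factor is at least two, and the initial determinant is also at least two. Test vectors have norm at most one. The arithmetic-geometric mean inequality therefore gives, for $v=|F_t|/S$,

$$2^v\le1+v/\lambda^2\le1+v/\tau .$$

If $v\ge4$ then $v\le2^{v/2}$, so $2^{v/2}\le2/\tau$. In either case $|F_t|\le k$. This argument applies inductively after each addition. Hence Lemmas 2 and 3 remain valid throughout, and there are at most $kL$ passes.

### A.3 Accuracy

Consider the last pass. By Lemma 3(c), every candidate $g$ of length $t$ satisfies $\|[g]\|_{t,\lambda}\le2$. We prove by induction on $t$ that for every origin $f\in F_\ell$ with $\ell\le t$, and with sums over $y\in[m]^{t-\ell}$,

$$\sum_y\|A_y^\pm[f]^\pm-B_t^\pm C_f(y)\|\le\kappa^{10}\lambda, \tag{I}$$

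$$\sum_y\|C_f(y)\|_1\le\kappa^9, \tag{II}$$

$$\sum_y\|A_y[f]\|_{t,\mu}\le\kappa. \tag{III}$$

Theorem 1 is the case $\ell=0$ of (I) and (II). All three claims are immediate when $\ell=t$. Assume them at levels below $t$, and fix an origin with $\ell<t$. For live $z$ with $|z|<t-\ell$, let

$$W(z)=\sum_{\substack{w:\ wz\text{ live}\\|wz|<t-\ell}}q(wz),$$

where $w$ may be empty.

**Step 1: errors along a path.** Let $y=a_j\cdots a_1$ be live, with $j\le t-\ell$, and let $c$ be an admissible path for it. Lemma 2 gives, for each $i\ge1$,

$$\|c_i\|_2\le2Rq(y^{(i-1)}),\qquad \|B^\pm_{\ell+i}c_i-A_{a_i}^\pm B^\pm_{\ell+i-1}c_{i-1}\|\le2R\lambda q(y^{(i-1)}). \tag{8}$$

Define $w_i$ by $y=w_iy^{(i)}$. For any split $y=wz$ with $w$ nonempty, telescoping gives

$$\|B^\pm_{\ell+j}c_j-A_w^\pm B^\pm_{\ell+|z|}c_{|z|}\|\le2R\lambda\,\Delta^\pm(y,z),\qquad \Delta^\pm(y,z)=\sum_{i=|z|+1}^j\|A^\pm_{w_i}\|\,q(y^{(i-1)}). \tag{9}$$

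Fix $z$ and $j$. Sum first over $w_i$ using Lemma 1(a), then over $a_i$, and then over $y^{(i-1)}$ and $i$. This yields

$$\sum_{\substack{y=wz\text{ live}\\|y|=j}}\Delta^\pm(y,z)\le Sm\,W(z). \tag{10}$$

**Step 2: budgets are summable.** We claim that

$$W(z)\le\kappa^2q(z). \tag{11}$$

Let $y=wz$ be live, with $w$ nonempty and $t'=\ell+|y|<t$. Choose an admissible path whose endpoint maximizes $\nu_{t'}$. Combining (3), Lemma 3(b), (8) and (9) gives

$$q(y)\le8\|A_wB_{\ell+|z|}c_{|z|}\|_{t',\mu}+32\theta\,\Delta^+(y,z).$$

The initial part of this path is admissible for $z$. Hence $\nu_{\ell+|z|}(c_{|z|})\le q(z)$ by (3), or by Lemma 3(a) if $z$ is empty. Splitting $c_{|z|}$ into $\Pi_{\ell+|z|}c_{|z|}$ and a remainder, Lemma 3(a) gives

$$\|A_wB_{\ell+|z|}c_{|z|}\|_{t',\mu}\le q(z)\Big(\sum_{g\in F_{\ell+|z|}}\|A_w[g]\|_{t',\mu}+2\|A_w\|\Big).$$

The right side does not depend on the chosen path. Sum over $w$ of each length, using (III) at level $t'$, Lemma 1(a) and (10). We obtain

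$$W(z)\le q(z)+8L(k\kappa+2S)q(z)+32\theta SmL\,W(z).$$

Since $32\theta SmL\le\frac12$ and $2+16L(k\kappa+2S)\le\kappa^2$, this proves (11).

**Step 3: exits carry little budget.** Let $\mathcal X_j$ be the sum of $q(y^{(j-1)})$ over the exits $y$ of length $j$. We claim that

$$\mathcal X:=\sum_{j\le t-\ell}\mathcal X_j\le\kappa^{-2}. \tag{12}$$

No step test is new, so Lemma 2 gives

$$\|T_{\ell+1,a}(\Gamma_{\ell+1}A_a[f],e_f)\|_2^2\le\tfrac54(1+4)<9. \tag{13}$$

Thus single letters are live. This uses only the step tests, so it also justifies (4) whenever an earlier pass reaches its sign tests.

For $1\le t'\le t$, split a vector $u$ into $B_{t'-1}\Gamma_{t'-1}u$ and a remainder. The bound on the step tests, $\|A_a\|\le1$ and Cauchy–Schwarz give $\|A_au\|_{t',\lambda}\le\sqrt{4k+1}\,\|u\|_{t'-1,\lambda}$. Define the linear map

$$\Psi_{t',a}u=T_{t',a}(\Gamma_{t'}A_au,\ \Gamma_{t'-1}u).$$

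Apply Lemma 2, inserting $A_au$ between $B_{t'}\Gamma_{t'}A_au$ and $A_aB_{t'-1}\Gamma_{t'-1}u$. This gives

$$\|\Psi_{t',a}u\|_2^2\le\tfrac52\big(\|A_au\|_{t',\lambda}^2+\|u\|_{t'-1,\lambda}^2\big)\le25k\|u\|_{t'-1,\lambda}^2. \tag{14}$$

Now let $y$ be an exit of length $j$, with cheapest path $\bar c$. The normal equations of least squares state that every path $c$ satisfies

$$\sqrt{J_y(\bar c)}=\sum_{i=1}^j\frac{\xi_i(y)^\top T_{\ell+i,a_i}(c_i,c_{i-1})}{q(y^{(i-1)})}.$$

The left side exceeds $R$. Use the path $c_i=\Gamma_{\ell+i}A_{y^{(i)}}[f]$ for $i\ge1$. Its first term is at most $3$ by (13), so

$$R-3\le\sum_{i=2}^j\frac{\xi_i(y)^\top\Psi_{\ell+i,a_i}A_{y^{(i-1)}}[f]}{q(y^{(i-1)})}.$$

Multiply by $q(y^{(j-1)})$ and sum over the exits of length $j$. By linearity and (5),

$$(R-3)\mathcal X_j\le\sum_{i=2}^j\sum_a\sum_r\Big(\Psi_{\ell+i,a}\sum_zh_{j,i,a,r}(z)A_z[f]\Big)_r . \tag{15}$$

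By (11), Lemma 4 applies. The vector $(m\kappa^2)^{-1}\sum_zh_{j,i,a,r}(z)A_z[f]$ is therefore within $\lambda$ of the vector of an exit test, at every hidden state. That test was checked at stage $\ell+j$ and is not new. It follows that

$$\Big\|\sum_zh_{j,i,a,r}(z)A_z[f]\Big\|_{\ell+i-1,\lambda}\le3m\kappa^2 .$$

There are at most $2kmL$ terms in (15), each at most $15\sqrt k\,m\kappa^2$ by (14). Summing over $j$ gives $(R-3)\mathcal X\le30(kmL)^2\kappa^2\le\kappa^4/20$, which proves (12).

**Step 4: restarts contract.** Let $E$ be the largest left side of (I) at level $t$, over all origins and both signs. Write $y=wz$, where $z$ is the longest live suffix of $y$, and put

$$e^\pm(z)=\|A_z^\pm[f]^\pm-B_{\ell+|z|}^\pm\bar c(z)\|.$$

Apply (9) to (11) with the empty suffix. They show that the sum of $e^\pm(z)$ over live words of any one length up to $t-\ell$ is at most $2R\lambda Sm\kappa^2$.

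If $w$ is empty, the error at $y$ is $e^\pm(z)$. Otherwise put $d=\Pi_{\ell+|z|}\bar c(z)$, so that $\|d\|_1\le\sqrt k\,q(z)$. By (4) and Lemma 3(a), the error at $y$ is at most

$$\|A_w^\pm\|e^\pm(z)+2\mu q(z)\|A_w^\pm\|+\sum_g|d_g|\,\|A_w^\pm[g]^\pm-B_t^\pm C_g(w)\|.$$

Each $z$ that occurs with a nonempty $w$ has a one-letter extension that is an exit. These words $z$ thus have total budget at most $\mathcal X$. Summing over $y$, applying Lemma 1(a) and (12), and maximizing over origins and signs gives

$$E\le2S^2mL\kappa^8\lambda+2S\mu\kappa^{-2}+\sqrt k\,\kappa^{-2}E .$$

The last coefficient is at most $1/2$. Hence $E\le(4S^2mL\kappa^8+4S\kappa^9)\lambda\le\kappa^{10}\lambda$, which is (I).

Similarly, let $V$ be the largest left side of (II) at level $t$. Live words contribute at most $2\sqrt k\,Rm\kappa^2$, by (8) and (11). The other words contribute at most $\sqrt k\,\mathcal XV$. Hence $V\le4\sqrt k\,m\kappa^8\le\kappa^9$, which is (II).

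**Step 5: closing the induction.** For each coordinate $r$, let $c^r=\sum_ys_r(y)C_f(y)$. By (I) and (II),

$$\|B_tc^r-[s_r\otimes f]\|\le\mu/\kappa,\qquad\|c^r\|_2\le\kappa^9 .$$

The sign test $s_r\otimes f$ is not new, so Lemma 3(b) gives $\nu_t(c^r)\le2(2+\kappa^{-1})+2\kappa^{-2}\le5$. Therefore

$$\sum_y\nu_t(C_f(y))\le\sum_y\|N_tC_f(y)\|_1=\sum_r(N_tc^r)_r\le5k .$$

Using Lemma 3(b) and (I) once more, $\sum_y\|A_y[f]\|_{t,\mu}\le10k+\kappa^{-1}\le\kappa$. This is (III). ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

### B.1 Proof of Theorem 2

If $\lambda>1$, the claimed error bound exceeds one. Assume $\lambda\le1$. The computational claims follow from Theorem 1 and Section 7.

Fix $y\in[m]^t$ with $2\le t\le L$. Put $u_i^-=A^-_{y_{i-1}\cdots y_1}\mathbf 1$, $u_i^+=A^+_{y_{i+1}\cdots y_t}\mathbf 1$ and $e_i^\pm=\hat u_i^\pm-u_i^\pm$. Then

$$u_{i+1}^-=P^*O_{y_i}u_i^-,\qquad u_i^+=PO_{y_{i+1}}u_{i+1}^+,\qquad \langle u_i^-,O_{y_i}u_i^+\rangle=p(y),$$

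and $e_1^-=e_t^+=0$. Expand (6) in the errors. The constant terms sum to $(t-1)p(y)-(t-2)p(y)=p(y)$. The linear terms of the first sum are

$$\sum_{i=1}^{t-1}\Big(\langle e_i^-,O_{y_i}u_i^+\rangle+\langle u_{i+1}^-,O_{y_{i+1}}e_{i+1}^+\rangle\Big).$$

Since $e_1^-=e_t^+=0$, these are exactly the linear terms of the second sum. Therefore

$$\Phi(y)-p(y)=\sum_{i=1}^{t-1}\langle e_i^-,O_{y_i}PO_{y_{i+1}}e_{i+1}^+\rangle-\sum_{i=2}^{t-1}\langle e_i^-,O_{y_i}e_i^+\rangle .$$

In each term, the two errors depend on disjoint parts of $y$, separated by at most two letters. The operator between them is a contraction. By Theorem 1, the absolute value of each term sums over $y$ to at most $m^2\kappa^{20}\lambda^2=m^2\kappa^{24}\tau$. Replacing inner products by query answers adds at most $m^2\kappa^{18}\tau$ per term, by the coefficient bound in Theorem 1. Thus

$$\sum_{y\in[m]^t}|\tilde p(y)-p(y)|\le4Lm^2\kappa^{24}\tau .$$

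This also holds for $t=1$, and taking the positive part of $\tilde p$ preserves it. Rescaling that positive part to have total mass $p(y)$ at most doubles its error, so

$$p(y)\,\mathrm{TV}\big(p(\cdot\mid y),\hat p(\cdot\mid y)\big)\le\sum_a|\tilde p(ya)-p(ya)|.$$

The same inequality holds when the positive part is zero. Coupling the two generators letter by letter now gives

$$\mathrm{TV}(\hat p,p_L)\le4L^2m^2\kappa^{24}\tau\le\kappa^{26}\tau.\qquad\blacksquare$$

### B.2 Proof of Corollary 1

Run the algorithm for each $\tau=4^{-j}$ with $1\le j\le\lceil\log_2n\rceil$. Altogether these runs make $(SmL\log_2n)^{O(1)}$ queries. Divide half of the sample equally among the queries. If there are too few samples to do so, the claimed bound is trivial. Answer each query by its empirical mean, rounded to a multiple of $\tau/2$.

Each query uses fresh data. By Hoeffding's inequality, with probability at least $1-\beta/2$, all the empirical means are within

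$$\varepsilon_n=(SmL\log_2n)^{c'}\sqrt{\log(2/\beta)/n}$$

of their means under $p^\circ$, for an absolute constant $c'\ge1$.

Fix a model $M$ and let $\eta=\mathrm{TV}(p^\circ,p_{2L}^M)$. The answers have tolerance $\tau$ with respect to $M$ whenever $\tau\ge2\varepsilon_n+4\eta$. Put $\tau_0=\max\{\sigma(M),2\varepsilon_n+4\eta\}$. If $\tau_0>1/4$ the claim is trivial. Otherwise some run has $\tau\in[\tau_0,4\tau_0]$. By Theorem 2, its output is within $4\kappa^{26}\tau_0+\eta$ of $p_L^\circ$.

We select among the outputs $\hat p_j$ by the minimum distance method [5]. Draw $n$ samples from each output. Let $D_j$ be the largest discrepancy, over the sets $\{\hat p_i>\hat p_{i'}\}$, between the frequencies in the sample from $\hat p_j$ and those in the unused data. Return the output $\hat p_i$ with the least $D_i$.

With probability at least $1-\beta/2$, all these frequencies are within $\varepsilon_n$ of their means. For every $j$ we then have

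$$\mathrm{TV}(\hat p_i,\hat p_j)\le D_i+D_j+2\varepsilon_n\le2\,\mathrm{TV}(\hat p_j,p_L^\circ)+6\varepsilon_n .$$

The triangle inequality completes the proof. ∎

## Appendix C: Proof of Theorem 3

The symbols introduced in this appendix are local to it.

### C.1 The Hard Models

Let $\delta^2=S\sigma_0/5$, so that $\delta\le1/4$, and fix a secret $s\in\{0,1\}^d$. A hidden state is a triple $(i,z,b)\in\{0,\dots,d\}\times\{\pm1\}^2$, and it emits $(i\bmod3,z)$.

At each step the position $i$ tries to move left or right, with equal probability. A sign $x$ is drawn, $z$ becomes $zx$, and $b$ becomes $b'$ according to these rules.

- *Move.* If the position traverses the edge $e=\{e-1,e\}$ in either direction, then $x$ is uniform and $b'=bx^{s_e}$.
- *Left bounce.* If it tries to move left from $0$, it stays. Then $x$ is uniform, and $b'$ is a fresh sign with mean $\delta x$.
- *Right bounce.* If it tries to move right from $d$, it stays. Then $x$ has mean $\delta b$, and $b'$ is a fresh uniform sign.

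The move probabilities are symmetric. The two bounce blocks have entries $(1+\delta zz'b')/8$ and $(1+\delta zz'b)/8$, where $z'=zx$, and their rows and columns sum to $1/2$. Hence the uniform law is stationary. Only the bounces contribute to (1), and each block contributes $\delta\operatorname{artanh}(\delta)/(2d+2)$. Thus

$$\sigma=\frac{4\delta\operatorname{artanh}\delta}{S}\le\frac{5\delta^2}S=\sigma_0 .$$

Write $p^s$ for the output law of a window. Write $p^{\mathrm{null}}$ for the law when $\delta=0$. It does not depend on $s$, and it comes from a model with $\sigma=0$.

A *crossing* is a left bounce, followed only by moves, followed by a right bounce. The output reveals every sign $x$ and every change of position. It therefore reveals each crossing, as two successive bounces with net displacement $d$ between them. For a crossing, let $u_e$ be the product of the signs drawn on edge $e$, and let $v$ be the product of the two bounce signs. Put $\chi_s=v\prod_eu_e^{s_e}$.

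The bit $b$ is redrawn at each bounce. It affects the output only if the next bounce is a right bounce, and it is uniform unless the previous bounce was a left bounce. Averaging over these bits gives

$$\frac{p^s}{p^{\mathrm{null}}}=\prod_{\text{crossings}}(1+\delta^2\chi_s). \tag{16}$$

Under $p^{\mathrm{null}}$, conditionally on the positions, the pairs $(u,v)$ of different crossings are independent and uniform.

A window of length $L$ contains a crossing with probability at least $1/2$. Indeed, reflecting the line at its right end turns the wait for a left bounce into the exit time of a simple random walk from $\{0,\dots,2d+1\}$. Its mean is at most $(d+2)^2$. The same bound holds for the subsequent wait for a right bounce. Markov's inequality applies because $L-1\ge4(d+2)^2$.

Consider the value of $\chi_s$ at the first crossing, taken to be zero if there is none. It has mean at least $\delta^2/2$ under $p^s_L$, and mean zero under $p_L^{\mathrm{null}}$. Hence

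$$\mathrm{TV}(p_L^s,p_L^{\mathrm{null}})\ge\delta^2/4. \tag{17}$$

A successful algorithm has error at most $S\sigma_0/50=\delta^2/10$.

### C.2 Proof of Part (a)

Reduce the bias of the given examples to $\delta^2$ by replacing each label with a uniform sign with probability $1-2\delta^2$. To generate a window of length $2L$, draw the positions, the initial $z$, and uniform signs $x$. For each crossing, take a fresh example $(u,v)$. Overwrite the last sign drawn on each edge $e$ so that the product on that edge is $u_e$. Overwrite the right bounce sign so that the product of the bounce signs is $v$.

By (16), LPN examples produce windows from $p^s$, and uniform examples produce windows from $p^{\mathrm{null}}$. Run the learner on these windows, and estimate

$$\mathrm{TV}(\hat p,p_L^{\mathrm{null}})=\mathbb E_{p_L^{\mathrm{null}}}\max\{1-\hat p/p_L^{\mathrm{null}},0\}$$

to within $\delta^2/50$, with probability $0.99$. This takes $O(\delta^{-4})$ evaluations, and $p_L^{\mathrm{null}}$ is computed by the forward algorithm.

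When the learner succeeds, this distance is at most $0.1\delta^2$ for uniform examples. By (17), it is at least $0.15\delta^2$ for LPN examples. Thresholding the estimate at $\delta^2/8$ distinguishes the two cases with advantage greater than $1/4$. ∎

### C.3 Proof of Part (b)

On windows of length $2L$, let $g_s=p^s/p^{\mathrm{null}}-1$. By (16) and the orthogonality of parities, the functions $g_s$ are pairwise orthogonal in $L^2(p^{\mathrm{null}})$. A window has at most $2L/(d+1)=32(d+1)$ crossings, so

$$\mathbb E_{p^{\mathrm{null}}}g_s^2\le(1+\delta^4)^{32(d+1)}\le2^{d/4+1}.$$

For any query $\varphi$, Bessel's inequality gives

$$\sum_s(\mathbb E_{p^s}\varphi-\mathbb E_{p^{\mathrm{null}}}\varphi)^2\le2^{d/4+1}.$$

The two means therefore differ by more than $2^{-d/4}$ for at most a fraction $2^{1-d/4}$ of the secrets.

Let the oracle return the null mean whenever the tolerance permits, and choose $s$ uniformly. An algorithm making $n_q$ queries then sees the same transcript as under the null model, except with probability at most $n_q2^{1-d/4}$. By (17), no output is within $\delta^2/10$ of both laws. Success with probability $2/3$ in both cases thus requires $n_q2^{1-d/4}\ge1/3$, that is, $n_q\ge2^{d/4}/6$. ∎
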